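# A Conservation Law and Sharp Convergence Rates for an Unpenalized Domain Decomposition Method for Optimal Control of Poisson's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The unpenalized domain decomposition gradient method of Gunzburger and Lee is analyzed for two planar subdomains and attainable targets. The iteration is shown to obey a conservation law: from a zero initial guess, the jump of the distributed control across the interface always equals the flux control. A spurious interface layer therefore forms for smooth targets with nonzero flux. For Lipschitz subdomains and initial errors of mild Sobolev regularity, the profile of this layer and the leading term of the control error, of order $n^{-1/8}$ for constant steps, are found explicitly. Next, suppose that the target and the interface are smooth near one point of nonzero flux. It is proved that no Krylov method started from zero reduces the error in the pair of controls faster than $n^{-3/4}$. This exponent is attained in an example. A consequence for finite element approximations is also given.

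**Keywords**—Optimal control, Nonoverlapping domain decomposition methods, Gradient methods, Boundary layers, Lower bounds.

## 1. INTRODUCTION

We study the controls computed by a nonoverlapping domain decomposition method of Gunzburger and Lee [1]. The underlying problem is to find a source $f$ for Poisson's equation on a domain $\Omega$, with boundary $\Gamma$, whose state matches a target $U$. In [1], the domain is cut along an interface $\Gamma_0$, and the flux $g$ across $\Gamma_0$ becomes a second control. The mismatch of the two subdomain states is added to the tracking functional with a weight $1/\sigma$, and a gradient method updates both controls at once. Convergence is analyzed there when the controls are penalized. Because penalties move the minimizer, an unpenalized version is also proposed [1, Section 3], but it is not analyzed.

For an attainable target, the unpenalized functional has the correct minimizer for every $\sigma$, wherever the domain is cut. We ask whether the iterates also forget the cut. They do not. The control $f$ is updated by an adjoint state, and $g$ is updated by the jump of the same adjoint state. From a zero initial guess, the jump of $f^{(n)}$ thus equals $g^{(n)}$ for all $n$. As $g^{(n)}$ approaches the correct flux, $f^{(n)}$ is forced to keep a jump that the optimal control does not have.

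We determine what this costs. For this summary, let $U\in H^3(\Omega)\cap H_0^1(\Omega)$, let $\Gamma_0$ be piecewise smooth, and let $\partial U/\partial n_1\not\equiv0$ on $\Gamma_0$. The initial guess is zero except in the third item.

- For every constant step size $\alpha$ below the stability limit and every $\sigma>0$,
$$
\lim_{n\to\infty}(\alpha n)^{1/4}\int_\Omega\big(f^{(n)}+\Delta U\big)^2
=c_*\left(\int_\Gamma(\Delta U)^2+\frac12\int_{\Gamma_0}\Big(\frac{\partial U}{\partial n_1}\Big)^2\right), \tag{1}
$$
where $c_*=\frac2\pi\int_0^\infty e^{-2s^4}ds\approx0.485$. The error is a layer with an explicit profile (Theorem 2).
- If $U$ and $\Gamma_0$ are smooth near one point of nonzero flux, then no choice of step sizes, momentum, or conjugate directions brings the error in $(f,g)$ below $cn^{-3/4}$. The exponent is attained in an example (Theorems 4 and 5).
- If $U\in H^5(\Omega)$ and $\Delta U=0$ on $\Gamma$, then starting from the exact flux improves $n^{-1/8}$ to $n^{-5/8}$, and in general no further (Theorem 3).
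- Finite element iterates of any fixed degree on quasi-uniform meshes approximate $(f,g)$ to order $h^{1/2}$ at best (Theorem 6).

The interface effects are caused by the decomposition alone. Without it, the gradient method converges faster than any power of $n$ for $U\in C_0^\infty(\Omega)$. If $U$ is a Dirichlet eigenfunction, one step with an exact line search suffices.

Optimization based decompositions of a single equation are studied in [2–4], and a recent discussion for control problems is given in [5]. The method considered here is a Landweber iteration. General theory therefore gives its convergence and characterizes its rates by abstract source conditions [6,7]. Boundary layers are classical in singularly perturbed control problems [8], and explicit loss asymptotics for gradient descent have been found for discontinuous targets in kernel models [9]. In our problem the target is smooth, and the algorithm creates the discontinuity.

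For accelerated methods, the closest results we know are those of Velikanov and Yarotsky [10], which extend work of Nemirovskii and Polyak and of Hanke. They give upper bounds for conjugate gradients under power law spectral assumptions, and they construct operators and data for which these bounds are attained. Our lower bound concerns a given differential operator and holds for each individual target that satisfies a local condition. It requires no knowledge of the eigenvalues.

The paper is organized in three further sections. Section 2 contains the conservation law and the asymptotics of the gradient method. Section 3 contains the lower bound for Krylov methods. Section 4 treats the test geometry of [1] and finite element approximations.

## 2. THE UNPENALIZED GRADIENT METHOD

### 2.1. The Model Problems

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $\Gamma_0\subset\Omega$ be an open arc, with two distinct end points on $\Gamma$, that divides $\Omega$ into Lipschitz domains $\Omega_1$ and $\Omega_2$ with outer normals $n_1$ and $n_2$. We write $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ for the inner product and norm of $L^2(G)$. Let
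$$
W=\{v\in L^2(\Omega): v_i=v|_{\Omega_i}\in H^1(\Omega_i),\ i=1,2\},\qquad V=\{v\in W: v=0\text{ on }\Gamma\},
$$
$$
[v]=(v_1-v_2)|_{\Gamma_0},\qquad a(u,v)=\sum_{i=1}^2\int_{\Omega_i}\nabla u\cdot\nabla v\,d\Omega .
$$
Throughout, $U\in H^2(\Omega)\cap H_0^1(\Omega)$. The undecomposed problem is the following.

PROBLEM 1. Minimize $\frac12\|u-U\|_\Omega^2$ over $f\in L^2(\Omega)$, where $u\in H_0^1(\Omega)$ solves $-\Delta u=f$.

For a pair of controls $z=(f,g)\in X=L^2(\Omega)\times L^2(\Gamma_0)$, define the state $u=u(z)\in V$ by
$$
a(u,v)=(f,v)_\Omega+(g,[v])_{\Gamma_0},\qquad\forall\,v\in V. \tag{2}
$$
These are two independent subdomain problems, with $\partial u_i/\partial n_i=(-1)^{i+1}g$ on $\Gamma_0$. Fix $\sigma>0$. The next problem is Problem 6 of [1].

PROBLEM 2. Minimize, over $z\in X$,
$$
\mathcal F_\sigma(z)=\frac12\|u(z)-U\|_\Omega^2+\frac1{2\sigma}\|[u(z)]\|_{\Gamma_0}^2 .
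$$

The state determines both controls. Hence the unique solution of Problem 2 is
$$
z^*=(f^*,g^*)=\Big(-\Delta U,\ \frac{\partial U}{\partial n_1}\Big),
$$
and $f^*$ solves Problem 1.

### 2.2. A Conservation Law

We allow a fixed ratio $\beta>0$ between the step sizes for $g$ and $f$. The method of [1, Section 3.2] is the case $\beta=1$.

ALGORITHM 1.

1. Choose $z^{(0)}\in X$ and step sizes $\alpha_n>0$.
2. For $n=0,1,2,\dots$,

   (a) compute $u^{(n)}=u(z^{(n)})$ from (2);

   (b) compute $\lambda^{(n)}\in V$ from
$$
a(\lambda^{(n)},v)=(u^{(n)}-U,v)_\Omega+\sigma^{-1}([u^{(n)}],[v])_{\Gamma_0},\qquad\forall\,v\in V;
$$

   (c) set $f^{(n+1)}=f^{(n)}-\alpha_n\lambda^{(n)}$ and $g^{(n+1)}=g^{(n)}-\alpha_n\beta[\lambda^{(n)}]$.

Equip $X$ with the inner product $\langle z,\tilde z\rangle=(f,\tilde f)_\Omega+\beta^{-1}(g,\tilde g)_{\Gamma_0}$ and the corresponding norm $\|\cdot\|$. Define
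$$
Ev=(v,\beta[v]),\qquad Sz=Eu(z),\qquad D(f,g)=\Big(f,\frac g{\beta\sigma}\Big),\qquad A=SDS .
$$
Equation (2) reads $a(u,v)=\langle z,Ev\rangle$. Thus $S=EE^*$ when $V$ carries the inner product $a$. Both $S$ and $A$ are compact, self-adjoint, positive, and injective. Since $Sz^*=(U,0)$,
$$
\mathcal F_\sigma(z)=\tfrac12\langle A(z^*-z),z^*-z\rangle,\qquad
\nabla\mathcal F_\sigma(z^{(n)})=A(z^{(n)}-z^*)=E\lambda^{(n)} . \tag{3}
$$

Let $e=z^*-z^{(0)}$ denote the initial error. By a *Krylov method* we mean any sequence such that
$$
z^*-z^{(n)}=P_n(A)e,\qquad\deg P_n\le n,\qquad P_n(0)=1, \tag{4}
$$
where the real polynomials $P_n$ may depend on the data in any way. By (3), this includes every method whose steps are linear combinations of the gradients computed so far.

For $z=(f,g)$ with $f\in W$, define the *defect*
$$
d(z)=[f]-g/\beta\in L^2(\Gamma_0).
$$

THEOREM 1. *If $f^{(0)}\in W$, then every Krylov method satisfies $d(z^{(n)})=d(z^{(0)})$ for all $n$. In particular, if $z^{(0)}=0$, then $\beta[f^{(n)}]=g^{(n)}$.*

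PROOF. By (4), $z^{(n)}-z^{(0)}$ lies in the range of $A$, which is contained in $EV$. The linear map $d$ vanishes on $EV$. ∎

If $f^*\in H^1(\Omega)$, then $d(z^*)=-g^*/\beta$. Unless $g^*=0$, the solution therefore violates a relation satisfied by all iterates started from zero. Convergence in $X$ remains possible because $d$ is not continuous in that norm.

### 2.3. Layer Profiles

On $\Omega_i$, let $\rho$ denote the distance to $\partial\Omega_i$. Let $\Sigma$ be the disjoint union of $\partial\Omega_1$ and $\partial\Omega_2$, so that $\Gamma_0$ is counted twice. For functions on $\Omega$, "piecewise" means "on each $\overline\Omega_i$." We use two facts about Lipschitz domains:
$$
\int_{\{\rho<t\}}w^2\,d\Omega\le C\big(t\|w\|_\Sigma^2+t^2a(w,w)\big),\qquad w\in W,\ t>0, \tag{5}
$$
$$
\lim_{t\to0}\frac1t\int_{\{\rho<t\}}b\,d\Omega=\int_\Sigma b\,d\Gamma,\qquad b\text{ piecewise continuous}. \tag{6}
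$$
The first is the usual boundary strip inequality. For $b=1$, the second says that the one-sided Minkowski content of a Lipschitz boundary equals its length [11]. The functions $\min(\rho/t,1)$ on $\Omega_i$, extended by zero, therefore converge strictly in $BV$ to the indicator function of $\Omega_i$. Their total variation measures then converge weakly, which is (6).

A *model layer* is a finite sum $Z(x,t)=\sum_jb_j(x)\Theta_j(t)$, where $b_j$ is piecewise continuous, and $\Theta_j$ is continuous on $[0,\infty)$ and $O(1/t)$ at infinity. Put $Z_k=(Z(\cdot,k\rho),0)\in X$, and let $|||\cdot|||$ be the norm of $L^2(\Sigma\times(0,\infty))$. Then
$$
\lim_{k\to\infty}k\|Z_k\|^2=|||Z|||^2 . \tag{7}
$$
To see this, apply (6) to step function approximations of the $\Theta_j$ on $[0,R]$. By (5) with $w=1$, the region $k\rho>R$ contributes at most $C/R$.

We say that a family $y_k\in X$ has the *profile* $Y\in L^2(\Sigma\times(0,\infty))$, and write $y_k\rightsquigarrow Y$, if for every $\epsilon>0$ there is a model layer $Z$ with
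$$
|||Y-Z|||<\epsilon\qquad\text{and}\qquad\limsup_{k\to\infty}k^{1/2}\|y_k-Z_k\|<\epsilon .
$$
This is a form of strong two-scale convergence for boundary layers; compare [12]. Let $\Pi(f,g)=(0,g)$. The following properties follow from (7) and the triangle inequality.

- (P1) The relation $\rightsquigarrow$ is linear. If $y_k\rightsquigarrow Y(x,t)$ and $c>0$, then $y_{ck}\rightsquigarrow Y(x,ct)$.
- (P2) If $y_k^j\rightsquigarrow Y^j$, $Y^j\to Y$, and $\lim_j\limsup_kk^{1/2}\|y_k-y_k^j\|=0$, then $y_k\rightsquigarrow Y$.
- (P3) If $y_k\rightsquigarrow Y$, then $k\|y_k\|^2\to|||Y|||^2$ and $k\|\Pi y_k\|^2\to0$.

Let $X_1=W\times H^{1/4}(\Gamma_0)$. For $z=(f,g)\in X_1$, define $\mu=\mu(z)\in L^2(\Sigma)$ by setting $\mu=f$ on $\Gamma$ and $\mu=(-1)^{i+1}d(z)/2$ on the copy of $\Gamma_0$ in $\partial\Omega_i$. Thus
$$
\|\mu(z)\|_\Sigma^2=\|f\|_\Gamma^2+\tfrac12\|d(z)\|_{\Gamma_0}^2 . \tag{8}
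$$

LEMMA 1. *If $z\in X_1$, then $(I+k^2S)^{-1}z\rightsquigarrow\mu(z)\exp(-t)$.*

PROOF. Let $v_k$ minimize
$$
Q_k(v)=k^{-2}a(v,v)+\|z-Ev\|^2
$$
over $V$. The Euler equation gives $Ev_k=k^2S(z-Ev_k)$, that is, $z-Ev_k=(I+k^2S)^{-1}z$.

*Step 1: a uniform bound.* Expand $g$ in a sine series in arc length, with coefficients $\gamma_j$. The squared norms of $H^{1/4}(\Gamma_0)$ and $H^{1/2}_{00}(\Gamma_0)$ are equivalent to $\sum j^{1/2}\gamma_j^2$ and $\sum j\gamma_j^2$, respectively. Let $\tilde g$ be the sum of the terms with $j\le k^2$. Lifting $\tilde g/\beta$ into $\Omega_1$ and extending by zero to $\Omega_2$ gives $w\in V$ with $\beta[w]=\tilde g$ and
$$
k\|g-\tilde g\|_{\Gamma_0}^2+\|w\|_\Sigma^2+k^{-1}a(w,w)\le C\|g\|_{H^{1/4}(\Gamma_0)}^2 .
$$
The function $v=f+(w-f)e^{-k\rho}$ has the same traces as $w$, so it lies in $V$. Integrating (5) against $2ke^{-2kt}dt$ gives $\|(w-f)e^{-k\rho}\|_\Omega^2\le Ck^{-1}\|z\|_{X_1}^2$ for $k\ge1$. Since $|\nabla\rho|=1$ a.e., it follows that
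$$
\|(I+k^2S)^{-1}z\|^2\le Q_k(v_k)\le Q_k(v)\le Ck^{-1}\|z\|_{X_1}^2 . \tag{9}
$$
The map $\mu:X_1\to L^2(\Sigma)$ is bounded. By (9) and (P2), it suffices to prove the lemma on a dense subset of $X_1$. Points have zero $H^1$ capacity in the plane. We may therefore assume that $f$ is piecewise Lipschitz, that $g$ is Lipschitz, and that both vanish near the end points of $\Gamma_0$.

*Step 2: a trial function.* Now $\mu$ is Lipschitz on each $\partial\Omega_i$, and we extend it to a piecewise Lipschitz function on $\Omega$. The function $\tilde v_k=f-\mu e^{-k\rho}$ lies in $V$ and satisfies $z-E\tilde v_k=(\mu e^{-k\rho},0)$. By (7), $kQ_k(\tilde v_k)\to\|\mu\|_\Sigma^2$. Because $Q_k$ is quadratic with minimizer $v_k$,
$$
\|E\tilde v_k-Ev_k\|^2\le Q_k(\tilde v_k)-Q_k(v_k).
$$
It remains to prove that $\liminf kQ_k(v_k)\ge\|\mu\|_\Sigma^2$.

*Step 3: the lower bound.* Put $r_k=f-v_k$. By (9), $\|r_k\|_\Omega^2=O(1/k)$ and $a(r_k,r_k)=O(k)$, and
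$$
kQ_k(v_k)\ge k^{-1}a(r_k,r_k)+k\|r_k\|_\Omega^2-o(1).
$$
The multiplicative trace inequality shows that $\|r_k\|_\Sigma$ is bounded. Also, $r_k=f$ on $\Gamma$, and $[r_k]\to d(z)$ in $L^2(\Gamma_0)$ by (9). Hence $(r_k,\mu)_\Sigma\to\|\mu\|_\Sigma^2$.

Let $\mathbf n$ be the outer normal on $\Sigma$, and let $\mathbf b$ be a piecewise smooth vector field. The divergence theorem and Young's inequality give
$$
\begin{aligned}
2(r_k,\mathbf b\cdot\mathbf n)_\Sigma
&=2\sum_{i}\int_{\Omega_i} e^{-k\rho}\big(\mathbf b\cdot\nabla r_k-kr_k\,\mathbf b\cdot\nabla\rho+r_k\operatorname{div}\mathbf b\big)\,d\Omega\\
&\le k^{-1}a(r_k,r_k)+k\|r_k\|_\Omega^2+2k\|\mathbf be^{-k\rho}\|_\Omega^2+o(1).
\end{aligned}
$$
By (7), $kQ_k(v_k)\ge2(r_k,\mathbf b\cdot\mathbf n)_\Sigma-\|\mathbf b\|_\Sigma^2-o(1)$. Let $k\to\infty$, and then let $\mathbf b\to\mu\mathbf n$ in $L^2(\Sigma)^2$. This gives the required bound. ∎

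We next pass from resolvents to other functions of an operator. For $p\in\{2,4\}$, let $\mathcal C_p$ be the space of continuous $\phi$ on $[0,\infty)$ for which $(1+s^p)\phi(s)$ has a finite limit at infinity. Its norm is $\sup_s(1+s^p)|\phi(s)|$. Define, as a sine transform in $L^2(0,\infty)$,
$$
\hat\phi(t)=\frac2\pi\int_0^\infty\phi(1/\xi)\frac{\sin\xi t}\xi\,d\xi,\qquad\text{so that}\qquad
\int_0^\infty\hat\phi^2\,dt=\frac2\pi\int_0^\infty\phi^2\,ds . \tag{10}
$$

LEMMA 2. *Let $M$ be a bounded, self-adjoint, nonnegative operator on $X$, and let $z\in X_1$. If*
$$
\phi(kM^{1/p})z\rightsquigarrow\mu(z)\hat\phi(t) \tag{11}
$$
*holds for $\phi(s)=(1+s^p)^{-1}$, then it holds for all $\phi\in\mathcal C_p$.*

PROOF. Replacing $\phi(s)$ by $\phi(cs)$ replaces $\hat\phi(t)$ by $\hat\phi(ct)$. By (P1), relation (11) holds on the span of the functions $(1+c^ps^p)^{-1}$, $c>0$.

This span is dense in $\mathcal C_p$. Indeed, multiplication by $1+s^p$ and the substitution $y=s^p/(1+s^p)$ identify $\mathcal C_p$ with $C[0,1]$, and these functions become $(1-\theta y)^{-1}$ with $\theta=1-c^p$. A measure that annihilates them for all small $|\theta|$ has vanishing moments, so it is zero.

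Finally,
$$
\|\phi(kM^{1/p})z\|\le\|\phi\|_{\mathcal C_p}\|(I+k^pM)^{-1}z\|\le Ck^{-1/2}\|\phi\|_{\mathcal C_p},
$$
so (10) and (P2) complete the proof. ∎

LEMMA 3. *If $z\in X_1$ and $\phi\in\mathcal C_4$, then $\phi(kA^{1/4})z\rightsquigarrow\mu(z)\hat\phi(t)$.*

PROOF. For $\phi=(1+s^2)^{-1}$ we have $\hat\phi=\exp(-t)$. By Lemmas 1 and 2, relation (11) holds for $M=S$, $p=2$, and all $\phi\in\mathcal C_2$. Applying it to $\phi=s^2/(1+s^4)$ and using (P3), we find
$$
y_k:=\Pi\,k^2S(I+k^4S^2)^{-1}z=o(k^{-1/2}).
$$
Since $A-S^2=\big((\beta\sigma)^{-1}-1\big)S\Pi S$, the resolvent identity gives
$$
(I+k^4A)^{-1}z-(I+k^4S^2)^{-1}z=\big(1-(\beta\sigma)^{-1}\big)(I+k^4A)^{-1}k^2S\,y_k .
$$
The operators $(I+k^4A)^{-1}k^2S$ are bounded uniformly in $k$, as one sees by taking adjoints and using $S^2\le\|D^{-1}\|A$. The right side is thus $o(k^{-1/2})$.

Consequently, $(I+k^4A)^{-1}z$ has the same profile as $(I+k^4S^2)^{-1}z$. By (11) for $S$, that profile is $\mu(z)\hat\phi$ with $\phi=(1+s^4)^{-1}$. Now apply Lemma 2 with $M=A$ and $p=4$. ∎

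### 2.4. The Exact Rate of Convergence

In this subsection, we assume that
$$
0<\alpha_n\le\bar\alpha<2/\|A\|\qquad\text{and}\qquad\tau_n=\alpha_0+\dots+\alpha_{n-1}\to\infty . \tag{12}
$$

THEOREM 2. *Let $e=z^*-z^{(0)}\in X_1$ and let (12) hold. Then the iterates of Algorithm 1 satisfy*
$$
\tau_n^{1/4}\|f^*-f^{(n)}\|_\Omega^2\to c_*\|\mu(e)\|_\Sigma^2,\qquad
\tau_n^{1/4}\|g^*-g^{(n)}\|_{\Gamma_0}^2\to0,\qquad
\tau_n^{5/4}\mathcal F_\sigma(z^{(n)})\to\frac{c_*}{16}\|\mu(e)\|_\Sigma^2 .
$$
*Moreover, along $k=\tau_n^{1/4}$,*
$$
z^*-z^{(n)}\rightsquigarrow\mu(e)\Phi(t),\qquad\Phi(t)=\frac2\pi\int_0^\infty\exp(-\xi^{-4})\frac{\sin\xi t}\xi\,d\xi .
$$

PROOF. Here $P_n(t)=\prod_{j<n}(1-\alpha_jt)$. By (12), there is $c>0$ such that $|P_n(t)|\le\exp(-c\tau_nt)$ on $[0,\|A\|]$. For fixed $R$ and $\tau_nt\le R$, we have $\log P_n(t)=-\tau_nt+O(R^2/\tau_n)$. Therefore,
$$
\sup_{0\le t\le\|A\|}(1+\tau_nt)^2\,|P_n(t)-\exp(-\tau_nt)|\to0 .
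$$
Lemma 3 gives $\|(I+k^4A)^{-1}e\|=O(k^{-1/2})$. Hence, for $m=0,1$,
$$
k^{2m}A^{m/2}(z^*-z^{(n)})=\phi_m(kA^{1/4})e+o(k^{-1/2}),\qquad\phi_m(s)=s^{2m}\exp(-s^4).
$$
We have $\hat\phi_0=\Phi$ and $\frac2\pi\int_0^\infty\phi_0^2\,ds=c_*$. An integration by parts gives $\frac2\pi\int_0^\infty\phi_1^2\,ds=c_*/8$. All the assertions now follow from Lemma 3, (P3), (10), and (3). ∎

REMARK. If $U\in H^3(\Omega)$ and $\Gamma_0$ is piecewise smooth, then $g^*$ is piecewise $H^1$, so $z^*\in X_1$. For $z^{(0)}=0$ and $\beta=1$, Theorem 2 and (8) give (1). Since $\Phi(0+)=1$, the layer becomes thinner, with width $\tau_n^{-1/4}$, but it does not lose height. Indeed, Theorems 1 and 2 give $[f^{(n)}]\to g^*$ in $L^2(\Gamma_0)$, and so
$$
\liminf_{n\to\infty}\|f^{(n)}-f^*\|_{L^\infty(\Omega)}\ge\tfrac12\|g^*\|_{L^\infty(\Gamma_0)} .
$$

Since $U$ is known, one can give the defect its correct value by starting from $z^{(0)}=(0,g^*)$. This removes the interface term from (1). A weaker interface term then appears, and it does depend on $\sigma$.

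THEOREM 3. *Let $\Gamma_0$ be piecewise smooth, let $U\in H^5(\Omega)$ with $U=\Delta U=0$ on $\Gamma$, and let (12) hold. If $z^{(0)}=(0,g^*)$, then the iterates of Algorithm 1 satisfy*
$$
\tau_n^{5/4}\|z^*-z^{(n)}\|^2\to\frac{c_*}8\left(\|\Delta^2U\|_\Gamma^2+\frac{\sigma^2}2\Big\|\frac{\partial\Delta U}{\partial n_1}\Big\|_{\Gamma_0}^2\right).
$$

PROOF. Let primes refer to the parameters $\beta'=1/\sigma$ and $\sigma'=1/\beta$. Then $S'=DS$, $D'=D^{-1}$, and $A'=DS^2$. Thus $AS=SA'$. The operators $A=S(DS)$ and $A'=(DS)S$ have the same nonzero eigenvalues, so (12) also holds for the primed problem. For every $y\in X$,
$$
\|Sy\|^2=\|u(y)\|_\Omega^2+\beta\|[u(y)]\|_{\Gamma_0}^2=\langle A'y,y\rangle' .
$$
Now $e=(f^*,0)=Sy$ with $y=(\Delta^2U,-\partial\Delta U/\partial n_1)\in X_1$. Consequently,
$$
\|z^*-z^{(n)}\|^2=\|SP_n(A')y\|^2=\langle A'P_n(A')y,P_n(A')y\rangle' .
$$
This is twice the value of the primed functional after $n$ steps from the initial error $y$. Apply the third limit of Theorem 2, noting that $d'(y)=\sigma\,\partial\Delta U/\partial n_1$. ∎

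## 3. A LOWER BOUND FOR KRYLOV METHODS

The polynomials in (4) can place their roots at the eigenvalues of $A$, and the asymptotics of Section 2 are too coarse to measure how much this helps. We need information about the operator $B=A^{-1/4}$ on spectral intervals of bounded length. We obtain it by testing with entire functions of small exponential type, a device familiar from spectral asymptotics [13,14].

### 3.1. An Expansion of the Resolvent

Throughout this section, we make the following local assumption on $e\in X$.

(H) There is an open subarc $\Gamma_*\subset\Gamma_0$ of class $C^\infty$ such that the first component of $e$ is $C^\infty$ near $\Gamma_*$, up to $\Gamma_*$ from either side, and $d(e)$ is not zero almost everywhere on $\Gamma_*$.

For $z^{(0)}=0$, assumption (H) holds whenever $\Gamma_0$ and $U$ are $C^\infty$ near one point of $\Gamma_0$ at which $\partial U/\partial n_1\ne0$.

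Fix a real $\psi\in C_0^\infty(\Gamma_*)$ with $(\psi,d(e))_{\Gamma_*}>0$. Put $\Psi=(0,-\beta\psi)$, so that $d(\Psi)=\psi$. Choose $\rho_0>0$ so small that, for $\rho\le2\rho_0$ and on either side of a neighborhood of $\operatorname{supp}\psi$ in $\Gamma_*$, the foot point on $\Gamma_*$ and $\rho$ are smooth coordinates and the first component of $e$ is smooth. Let $L=7/\rho_0$, and let $\Lambda$ be the curve
$$
\zeta=t+\mathrm iL\log(1+t),\qquad t\ge0 .
$$
We extend all inner products bilinearly to complex functions and set
$$
M_z(\zeta)=4\zeta^3\big\langle(B^4-\zeta^4)^{-1}\Psi,z\big\rangle .
$$

LEMMA 4. *Let $z=(f,g)$ be either $e$ or $\Psi$. There are $c_1\in\mathbb R$ and $c_3\in\mathbb C$ such that, as $\zeta\to\infty$ along $\Lambda$,*
$$
M_z(\zeta)=\frac{c_1}\zeta+\frac{(1+\mathrm i)(\psi,d(z))_{\Gamma_*}}{\zeta^2}+\frac{c_3}{\zeta^3}+O(|\zeta|^{-4}).
$$

PROOF. We have $M_z=4\zeta^{-1}\langle y,z\rangle$, where $(I-\zeta^4A)y=\zeta^4A\Psi$. If $v,w\in V$ satisfy
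$$
Ew=\zeta^2S(Ev+\Psi),\qquad Ev=\zeta^2SDEw, \tag{13}
$$
then $y=Ev$. In strong form, (13) reads
$$
\begin{aligned}
&-\Delta w=\zeta^2v,\qquad-\Delta v=\zeta^2w,&&\text{in }\Omega_i,\\
&\frac{\partial w_i}{\partial n_i}=(-1)^{i+1}\zeta^2\beta([v]-\psi),\qquad
\frac{\partial v_i}{\partial n_i}=(-1)^{i+1}\frac{\zeta^2}\sigma[w],&&\text{on }\Gamma_0 .
\end{aligned} \tag{14}
$$
We solve (14) approximately. Let $\chi(\rho)$ be a smooth cutoff that equals $1$ for $\rho\le\rho_0$ and vanishes for $\rho\ge3\rho_0/2$. Set $v=p+q$ and $w=p-q$, where
$$
p=\chi\exp(\mathrm i\zeta\rho)\sum_{j=0}^7p_j\zeta^{-j},\qquad q=\chi\exp(-\zeta\rho)\sum_{j=0}^7q_j\zeta^{-j}.
$$
Quantities with index $-1$ are zero. On each side of $\Gamma_*$, impose the transport equations
$$
\mathrm i(2\partial_\rho+\Delta\rho)p_j=-\Delta p_{j-1},\qquad(2\partial_\rho+\Delta\rho)q_j=\Delta q_{j-1}. \tag{15}
$$
The coefficients of $\zeta^{1-j}$ in the outer normal derivatives of $p$ and $q$ are
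$$
\dot p_j=-\mathrm ip_j-\partial_\rho p_{j-1},\qquad\dot q_j=q_j-\partial_\rho q_{j-1}.
$$
On $\Gamma_*$, we require that the two traces of $\dot p_j$ sum to zero, that the two traces of $\dot q_j$ sum to zero, and that
$$
\beta\big([p_j+q_j]-\delta_{j0}\psi\big)=(\dot p_{j-1}-\dot q_{j-1})|_{\Omega_1},\qquad
\sigma^{-1}[p_j-q_j]=(\dot p_{j-1}+\dot q_{j-1})|_{\Omega_1}.
$$
Given the amplitudes of lower index, these four conditions prescribe the sum and the difference of the two traces of $p_j$, and likewise for $q_j$. Equations (15) are ordinary differential equations along the normals. They then determine smooth amplitudes that are independent of $\zeta$ and supported over $\operatorname{supp}\psi$. In particular, on $\Gamma_*$,
$$
p_0|_{\Omega_i}=q_0|_{\Omega_i}=(-1)^{i+1}\frac\psi4,\qquad[p_1+q_1]=-\frac{(1+\mathrm i)\psi}{4\beta}. \tag{16}
$$

On $\Lambda$, both exponentials are bounded by $1$, and they are $O(|\zeta|^{-7})$ for $\rho\ge\rho_0$. Hence $v,w\in V$ satisfy (14) with residuals that are uniformly $O(|\zeta|^{-6})$. They therefore satisfy (13) with errors of that order in $X$. Eliminating $Ew$ gives
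$$
(I-\zeta^4A)(Ev-y)=O(|\zeta|^{-4}).
$$
For large $\zeta\in\Lambda$ we have $\|(I-\zeta^4A)^{-1}\|\le|\zeta|^4/|\operatorname{Im}\zeta^4|\le C|\zeta|$. Thus
$$
\langle y,z\rangle=(v,f)_\Omega+([v],g)_{\Gamma_0}+O(|\zeta|^{-3}).
$$
Integrate by parts three times with respect to $\rho$ in the first term, and use (16) in both terms. For some constants $c$ and $\tilde c$, we obtain
$$
\begin{aligned}
(v,f)_\Omega&=\frac{1+\mathrm i}{4\zeta}(\psi,[f])_{\Gamma_*}+\frac c{\zeta^2}+O(|\zeta|^{-3}),\\
([v],g)_{\Gamma_0}&=(\psi,g)_{\Gamma_*}-\frac{1+\mathrm i}{4\beta\zeta}(\psi,g)_{\Gamma_*}+\frac{\tilde c}{\zeta^2}+O(|\zeta|^{-3}).
\end{aligned}
$$
Adding these and multiplying by $4/\zeta$ proves the lemma, with $c_1=4(\psi,g)_{\Gamma_*}$. ∎

### 3.2. The Spectral Measure

Let $\mathcal E_T$ be the set of even entire functions $F$ of exponential type at most $T$ that are real and bounded on $\mathbb R$ and vanish at $0$. Put
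$$
\mathcal I(F)=\int_0^\infty F(k)^2k^{-2}\,dk .
$$

LEMMA 5. *There are $C,T_0>0$ such that, for $0<T\le T_0$, $F\in\mathcal E_T$, and $z\in\{e,\Psi\}$,*
$$
\Big|\langle F(B)\Psi,F(B)z\rangle-\frac{(\psi,d(z))_{\Gamma_*}}\pi\,\mathcal I(F)\Big|\le CT\log(1/T)\,\mathcal I(F).
$$

PROOF. Take $T_0=\min\{1/(8L),1/2\}$. Replace $F(k)$ by $F(k)\big(\sin(\theta k)/(\theta k)\big)^3$ with $0<\theta\le T/3$. The estimate for the original $F$ will follow by dominated convergence as $\theta\to0$.

The function $G(\zeta)=F(\zeta)^2/\zeta^2$ is entire of type at most $4T$. It is nonnegative on $\mathbb R$, and its integral over $\mathbb R$ is $2\mathcal I(F)$. The Paley–Wiener theorem and Fourier inversion give
$$
|G(\zeta)|\le3T\,\mathcal I(F)\exp(4T|\operatorname{Im}\zeta|). \tag{17}
$$
In the region between $\Lambda$ and its complex conjugate, the exponential in (17) is at most $(1+|\zeta|)^{1/2}$. There we also have $F(\zeta)^2=O(|\zeta|^{-11/2})$, which justifies the contour integrations below.

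Let $k\ge k_0=\|A\|^{-1/4}$. The only pole of $4\zeta^3/(k^4-\zeta^4)$ in this region is $\zeta=k$, with residue $-1$. Hence
$$
F(k)^2=\frac1\pi\operatorname{Im}\int_\Lambda\frac{4\zeta^3F(\zeta)^2}{k^4-\zeta^4}\,d\zeta .
$$
The curve $\Lambda$ has positive distance from $\{\pm k,\pm\mathrm ik:k\ge k_0\}$. By partial fractions, $4\zeta^3/(k^4-\zeta^4)$ is therefore bounded uniformly for $\zeta\in\Lambda$ and $k\ge k_0$. So $M_z$ is bounded on $\Lambda$, and the spectral theorem and Fubini's theorem give
$$
\langle F(B)\Psi,F(B)z\rangle=\frac1\pi\operatorname{Im}\int_\Lambda G(\zeta)\,\zeta^2M_z(\zeta)\,d\zeta .
$$
By Lemma 4, on all of $\Lambda$,
$$
\zeta^2M_z(\zeta)=c_1\zeta+(1+\mathrm i)(\psi,d(z))_{\Gamma_*}+\frac{c_3}{1+\zeta}+R(\zeta),\qquad|R(\zeta)|\le\frac C{(1+|\zeta|)^2}.
$$
By (17), $R$ contributes at most $CT\,\mathcal I(F)$. For the other three terms, move the path to the positive real axis. The first contributes nothing, since $c_1$ is real. The second contributes $\pi^{-1}(\psi,d(z))_{\Gamma_*}\mathcal I(F)$. For the third, split the integral at $k=1/T$ and use (17) on the first part:
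$$
\int_0^\infty\frac{G(k)}{1+k}\,dk\le\big(3T\log(1+1/T)+T\big)\,\mathcal I(F).
$$
This proves the estimate. ∎

### 3.3. The Lower Bound

We use two classical results. First, the Bessel functions of integer order satisfy [15, Sections 2.5 and 13.74]
$$
\sum_{j\in\mathbb Z}J_j(x)^2=1,\qquad J_j(x)^2\le\frac2{\pi\sqrt{x^2-j^2}}\quad\text{for }x>|j|. \tag{18}
$$
Second, let $b>0$ and let $Q$ be a real polynomial of degree at most $n$ with $Q(0)=1$. The Müntz distance formula [16, Section 4.2] gives, for $n\ge1$,
$$
\int_0^1t^{b-1}Q(t)^2\,dt\ge\frac1b\prod_{j=1}^n\Big(\frac j{j+b}\Big)^2\ge c_b\,n^{-2b}. \tag{19}
$$

THEOREM 4. *Let $\sigma,\beta>0$ and assume (H). There is $c>0$, independent of the method and of $n$, such that every Krylov method satisfies*
$$
\|z^*-z^{(n)}\|\ge c\,n^{-3/4}\qquad\text{and}\qquad\mathcal F_\sigma(z^{(n)})\ge c\,n^{-15/2},\qquad\forall\,n\ge1 .
$$

PROOF. By Lemma 5, we can fix $T$ so small that, for all $F\in\mathcal E_T$,
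$$
\langle F(B)\Psi,F(B)e\rangle\ge\frac{(\psi,d(e))_{\Gamma_*}}{2\pi}\mathcal I(F),\qquad
\|F(B)\Psi\|^2\le\frac{2\|\psi\|_{\Gamma_*}^2}\pi\mathcal I(F).
$$
The Cauchy–Schwarz inequality then yields
$$
\|F(B)e\|^2\ge c\,\mathcal I(F),\qquad\forall\,F\in\mathcal E_T . \tag{20}
$$

The function $P_n(k^{-4})$ has a pole at $0$, which we remove with a multiplier. Put $N=2n+2$ and
$$
\omega(k)=1-\sum_{|j|<N}J_j(Tk/2)^2=\sum_{|j|\ge N}J_j(Tk/2)^2 .
$$
This function is even, entire of type at most $T$, and vanishes to order $2N=4n+4$ at $0$. By (18), $0\le\omega\le1$ on $\mathbb R$, and
$$
\omega(k)\ge1-\frac4{\pi\sqrt8}>\frac12\qquad\text{for }k\ge K=6N/T .
$$
For $m=0,1$, the function $F(k)=\omega(k)k^{-2m}P_n(k^{-4})$ therefore belongs to $\mathcal E_T$, and $\|F(B)e\|\le\|A^{m/2}P_n(A)e\|$. Using (20) and the substitution $t=(K/k)^4$, we get
$$
\|A^{m/2}P_n(A)e\|^2\ge\frac c4\int_K^\infty k^{-4m-2}P_n(k^{-4})^2\,dk
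=\frac{c}{16}K^{-4m-1}\int_0^1t^{m-3/4}P_n(t/K^4)^2\,dt .
$$
Since $K\le24n/T$, inequality (19) with $b=m+1/4$ bounds the right side below by a positive multiple of $n^{-6m-3/2}$. By (3) and (4), the cases $m=0$ and $m=1$ are the two assertions. ∎

REMARK. The first bound concerns the pair $(f,g)$. We do not claim it for $f$ alone.

## 4. EXAMPLES AND FINITE ELEMENT APPROXIMATIONS

### 4.1. The Unit Square

As in [1, Section 4], let $\Omega=(0,1)^2$ be cut along $x=1/2$. The target used there is $U=(x-1)y\sin x\cos(\pi y/2)$, for which
$$
g^*=\big(\sin\tfrac12-\tfrac12\cos\tfrac12\big)\,y\cos(\pi y/2)\not\equiv0 .
$$
Theorems 2 and 4 thus apply to it. The constant factor is only about $0.04$, so the interface layer is weak in that test.

Now take $U=\sin2\pi x\sin\pi y$. Since $U$ is an eigenfunction, one gradient step from zero with an exact line search solves Problem 1. For Problem 2 we have $g^*=-2\pi\sin\pi y$, and (1) gives
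$$
\|f^*-f^{(n)}\|_\Omega\sim\pi\sqrt{c_*}\,(\alpha n)^{-1/8}.
$$
Asymptotically, halving the error takes $256$ times as many iterations. This target also shows that the exponents of Theorem 4 cannot be improved. The proof is the standard argument for conjugate gradients with decaying eigenvalues; see [6,10].

THEOREM 5. *For this square, let $U=\sin2\pi x\sin\pi y$, $z^{(0)}=0$, and $\sigma,\beta>0$. The smallest values of $\|z^*-z^{(n)}\|$ and $\mathcal F_\sigma(z^{(n)})$ over all Krylov methods are of exact order $n^{-3/4}$ and $n^{-15/2}$, respectively. The latter is attained by the conjugate gradient method.*

PROOF. The lower bounds are Theorem 4. The pairs $(\phi(x)\sin\pi y,\,c\sin\pi y)$ form a closed subspace of $X$ that contains $e$ and is invariant under $S$ and $D$. On the functions $v(x)\sin\pi y$ in $V$, the map $E$ is a one-dimensional embedding of $H^1$ in $L^2$ plus an operator of rank one. Its singular values are therefore $O(j^{-1})$. Since $S=EE^*$ and $A\le\|D\|S^2$, the eigenvalues $t_1\ge t_2\ge\cdots$ of $A$ on the subspace are $O(j^{-4})$.

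Let $l=\lfloor n/2\rfloor+1$ and $\epsilon=t_l/l^2=O(n^{-6})$. With $T_l$ the Chebyshev polynomial, put
$$
P_n(t)=\frac{\epsilon\,\big(1-T_l(1-2t/t_l)\big)}{2t}\prod_{j<l}\Big(1-\frac t{t_j}\Big).
$$
Then $\deg P_n\le n$, $P_n(0)=1$, and $|P_n(t_j)|\le\min\{1,\epsilon/t_j\}$ for every $j$. By Lemma 3, the spectral measure $\nu$ of $A$ for $e$ satisfies
$$
\nu([0,t])\le4\|(I+A/t)^{-1}e\|^2\le Ct^{1/4}.
$$
Hence, for $m=0,1$,
$$
\|A^{m/2}P_n(A)e\|^2\le\int t^m\min\{1,\epsilon/t\}^2\,d\nu(t)\le C\epsilon^{m+1/4}\le Cn^{-6m-3/2}.
$$
Finally, the conjugate gradient iterate minimizes $\mathcal F_\sigma$ among all iterates of the form (4). ∎

REMARK. For a general decomposition, the singular values of $E$ are $O(j^{-1/2})$. For $e\in X_1$, the same construction then gives a Krylov method with error $O(n^{-1/2})$. If (H) also holds, the best possible error thus lies between $cn^{-3/4}$ and $Cn^{-1/2}$. We have not determined its order for every geometry.

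### 4.2. Finite Element Approximations

Let $\Omega_1$ and $\Omega_2$ be polygons with quasi-uniform triangulations of size $h$. Let $W_h\subset W$ consist of the functions that are continuous on each subdomain and polynomials of a fixed degree on each triangle. Put $V_h=W_h\cap V$.

Suppose that Steps 2(a) and 2(b) of Algorithm 1 are carried out in $V_h$, that Step 2(c) is unchanged, and that $z^{(0)}=0$. Then all iterates, and any limit of them, lie in $EV_h$. The same holds for any method that combines these discrete gradients linearly. Thus the conservation law survives discretization exactly.

THEOREM 6. *Let $f^*\in H^1(\Omega)$ and $g^*\ne0$. There is $c>0$ such that, for all sufficiently small $h$,*
$$
\|z^*-Ev_h\|\ge c\,h^{1/2},\qquad\forall\,v_h\in V_h .
$$

PROOF. Let $f_h\in W_h$ be a Clément interpolant of $f^*$ on each subdomain. Then $\|f^*-f_h\|_\Omega\le Ch$. Since $[f^*]=0$, we also have $\|[f_h]\|_{\Gamma_0}\le Ch^{1/2}$. The inverse inequality $\|[w_h]\|_{\Gamma_0}\le Ch^{-1/2}\|w_h\|_\Omega$ for $w_h\in W_h$ gives
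$$
\begin{aligned}
\|g^*\|_{\Gamma_0}&\le\|g^*-\beta[v_h]\|_{\Gamma_0}+\beta\|[v_h-f_h]\|_{\Gamma_0}+\beta\|[f_h]\|_{\Gamma_0}\\
&\le Ch^{-1/2}\|z^*-Ev_h\|+Ch^{1/2}.
\end{aligned}
$$
For small $h$, the last term is at most $\frac12\|g^*\|_{\Gamma_0}$. ∎

For this discretization, neither further iterations nor a higher fixed polynomial degree gives the pair of controls an order of accuracy above one half, however accurate the computed state may be.
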